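# Space Partitioning via Exponential Clocks and Kelvin's Problem in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kelvin's problem asks for a partition of $\mathbb R^d$ into cells of unit volume with the least surface area per cell. We determine the leading term of the optimum as $d\to\infty$: it is $\sqrt2+o(1)$ times the area of a ball of unit volume. The known bounds on this ratio were $1$ and $2+o(1)$. We also determine the leading term in the spherical cubes problem: the least surface area of a set, not necessarily connected, that tiles $\mathbb R^d$ by integer translations is $(2\sqrt2\,\pi+o(1))\sqrt d$. The tile is built from *competing exponential clocks*, the method used by Buchbinder, Naor and Schwartz for Multiway-Cut. The same method attains the asymptotically optimal separation probability for periodic rounding to $\mathbb Z^d$ and for measurable random partitions of Euclidean space into cells of bounded diameter. All the lower bounds follow from one argument, which uses the heat flow to carry the Gaussian multi-bubble theorem of Milman and Neeman over to Euclidean space.

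**Keywords:** Foams, Tilings, Random Partitions, Exponential Clocks, Isoperimetry

## 1. INTRODUCTION

Many rounding algorithms place the vertices of a graph in a geometric space and cut that space at random. Their cost is governed by the area of the walls they create. For Multiway-Cut the space is a simplex [8], and Buchbinder, Naor and Schwartz [7] partition it by a race between exponential clocks. They showed that the threshold rounding of Kleinberg and Tardos [16] produces different partitions, yet has the same guarantee for their problem. One may therefore ask whether either method is better at partitioning a space, and whether some third method beats both.

In Euclidean space the search for the best partition goes back to Kelvin [28], who asked for cells of unit volume with the least area per cell. Hexagons are optimal for $d=2$ [14], and the case $d=3$ is open [29]. In high dimensions the isoperimetric inequality bounds the area of each cell from below by that of a ball, $(\sqrt{2\pi e}+o(1))\sqrt d$. The Voronoi cell of a Minkowski–Hlawka lattice has at most $2+o(1)$ times this area (see [9]).

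Feige, Kindler and O'Donnell [12] connected parallel repetition to the version in which the cells are the integer translates of one tile. The cube has area $2d$. Building on work of Raz [25], Kindler, O'Donnell, Rao and Wigderson [15] constructed *spherical cubes*, tiles of area at most $4\pi\sqrt d$. This is about three times the area of the ball.

To our knowledge, in neither problem was the isoperimetric lower bound known to be improvable by a constant factor. That bound treats each cell separately and ignores the requirement that the cells fit together.

### 1.1 Our Results

We close both gaps. A *foam* is a partition $\mathcal A$ of $\mathbb R^d$, up to a null set, into countably many measurable cells. Let $Q_L=(-L/2,L/2)^d$ for integer $L$, and let $\operatorname{Per}(A;Q)$ be the surface area of $A$ inside $Q$. The *area* of the foam is

$$S(\mathcal A)=\liminf_{L\to\infty}L^{-d}\sum_{A\in\mathcal A}\operatorname{Per}(A;Q_L).$$

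Each wall is counted from both sides. If the cells are lattice translates of a tile of volume one, then $S$ is the surface area of the tile. Throughout, $o(1)$ refers to $d\to\infty$.

**THEOREM 1.** *The infimum of $S(\mathcal A)$ over foams in $\mathbb R^d$ whose cells have volume at most $1$ is $(2\sqrt{\pi e}+o(1))\sqrt d$. Up to a factor $1+o(1)$, it is attained by the lattice translates of a convex polytope of volume $1$.*

Thus filling space costs a factor $\sqrt2$ over the ball. The lower bound assumes no periodicity, convexity or connectedness. The next theorem gives the further cost of prescribing the lattice $\mathbb Z^d$.

**THEOREM 2.** *The infimum of the surface area over measurable sets that tile $\mathbb R^d$ by integer translations is $(2\sqrt2\,\pi+o(1))\sqrt d$. For every $d$ there is such a set in $(-1,1)^d$ with area at most $2\sqrt2\,\pi\sqrt d$.*

We next turn to the quantities used in algorithms. A *random partition* is a random labeling $\ell$ of $\mathbb R^d$ by a countable set, jointly measurable in the point and the randomness. It is *$\beta$-separating* if $\Pr[\ell(x)\ne\ell(y)]\le\beta|x-y|$ for all $x,y$, where $|\cdot|$ is the Euclidean norm. It is a *periodic rounding* if its labels lie in $\mathbb Z^d$ and $\ell(x+z)=\ell(x)+z$ for all $z\in\mathbb Z^d$.

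**THEOREM 3.**

*(a) For every $d$ there is a $2\sqrt\pi$-separating periodic rounding with $\|\ell(x)-x\|_\infty<1$ for all $x$. Every $\beta$-separating periodic rounding has $\beta\ge2\sqrt\pi-o(1)$.*

*(b) The infimum of $\beta$ over $\beta$-separating random partitions of $\mathbb R^d$ into cells of Euclidean diameter at most $1$ is $(2/\sqrt\pi+o(1))\sqrt d$.*

For part (a), the guarantee of [15] is $2\pi$. For part (b), Charikar *et al.* [10] established the order $\sqrt d$, and the refined bounds of Naor [23] leave a constant-factor gap.

Finally, exponential clocks are asymptotically optimal for a broad class of cell shapes. For an origin-symmetric convex body $K$, let $\|\cdot\|_K$ be its norm and $\lambda(K)$ its first Dirichlet eigenvalue. Let $G$ be a standard Gaussian vector.

**THEOREM 4.** *For every $\delta>0$ there is $\kappa>0$ such that the following holds in every dimension. Let $K$ be an origin-symmetric convex body with $\mathbb E\|G\|_K\le\kappa\sqrt{\lambda(K)}$. Then the infimum of $S$ over foams each of whose cells lies in a translate of $K$ is between $(1-\delta)\sqrt{8\lambda(K)}$ and $\sqrt{8\lambda(K)}$.*

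The hypothesis holds for all $\ell_p$ balls once $d$ is large (Remark 2).

### 1.2 Techniques

For the upper bounds in Theorems 2–4, we fix a probability density $\rho$, associate with each point $x$ the density $\rho(x-\cdot)$, and round all these densities with the same clocks. Let $\sigma,\sigma'$ be the values of $\nabla\ln\rho$ at two independent samples from $\rho$. Threshold rounding leads to the area bound $2\,\mathbb E|\sigma|$. We show that clocks lead to $\mathbb E|\sigma-\sigma'|$. For the densities we use, the two vectors are nearly orthogonal, which saves a factor $\sqrt2$. The resulting area is at most $\sqrt{2I(\rho)}$, where $I$ is Fisher information. For Theorem 1 we want congruent cells, and we use a random lattice instead.

The main contribution is a lower bound of the same form, which has two ingredients. The first is to view the foam through a narrow Gaussian window. We use the theorem of Milman and Neeman [20] to show that a partition of Gaussian space into cells of small measure has $\sqrt2$ times the area predicted by the isoperimetric inequality for single cells.

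The second ingredient shows that the cells do have small measure in most windows. As a function of the position and variance of the window, the measure of a cell solves the heat equation. Its Rényi entropy grows at a rate proportional to a Fisher information. Each of our constraints on the cells forces this information to be essentially at least that of the best density $\rho$. Taking the order of the entropy close to $1$ makes the constants match.

### 1.3 Related Work

The clock partition also appears in the work of Ge *et al.* [13], and it is equivalent to the Gumbel-max method. Its version for continuous distributions, based on a Poisson process, is standard [19]. The exact agreement probability from which Lemma 2 starts is known [22, 18, 3]. Daliri, Musco and Suresh [11] showed that clocks agree at least as often as threshold rounding. In terms of total variation distance alone, both methods are optimal in the worst case, by Bavarian *et al.* [4]. Recent progress on Multiway-Cut itself is described in [5].

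The trigonometric density used for Theorem 2 is that of [15]. Alon and Klartag [1] explained its role through Dirichlet eigenfunctions and Cheeger's inequality, and Naor [23] developed the connection between eigenvalues and partitions of normed spaces. Braverman and Minzer [6] studied tiles invariant under coordinate permutations. Naor and Regev [24] constructed convex integer tiles of area $d^{1/2+o(1)}$. Section 4 is a lattice counterpart of classical computations for Poisson–Voronoi cells [21]. The use of the heat flow to bound the perimeter of a single set is familiar from the work of Ledoux [17].

## 2. PRELIMINARIES

We write $\omega_d$ for the volume of the unit ball, so that $\omega_d^{1/d}=(1+o(1))\sqrt{2\pi e/d}$. The density of $\sqrt t\,G$ is $\varphi_t$, the standard Gaussian measure is $\gamma$, and the standard normal distribution function is $\Phi$.

### 2.1 Surface Area and Separation

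Surface area means perimeter in the sense of De Giorgi [2]: $\operatorname{Per}(A;Q)=|D1_A|(Q)$ and $\operatorname{Per}(A)=\operatorname{Per}(A;\mathbb R^d)$. This is the usual area for piecewise smooth sets. It never exceeds the Hausdorff measure of the boundary, so our lower bounds hold for that notion too. The Gaussian perimeter is $\operatorname{Per}_\gamma(A)=\int\varphi_1\,d|D1_A|$. Both perimeters are countably subadditive under unions.

**LEMMA 1.** *Suppose a random partition satisfies $\Pr[\ell(x)\neq\ell(y)]\le F(y-x)$ for a seminorm $F$. Then its cells form a foam with $\mathbb E S\le\sqrt{2\pi}\,\mathbb E F(G)$. In particular, $\mathbb ES\le\beta\sqrt{2\pi d}$ if it is $\beta$-separating.*

PROOF. For a measurable set $A$ and a vector $v$, integration against test functions gives

$$|D_v1_A|(Q_L)\le\liminf_{n\to\infty}\ n\int_{Q_L}|1_A(x+v/n)-1_A(x)|\,dx .$$

If the left side is finite for almost every $v$, then $A$ has finite perimeter in $Q_L$, and $|D_v1_A|=|\langle\nu,v\rangle|\,|D1_A|$ for the unit normal $\nu$. Hence in all cases

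$$\mathbb E\,|D_G1_A|(Q_L)=\sqrt{2/\pi}\,\operatorname{Per}(A;Q_L).$$

The sum of $|1_A(x)-1_A(y)|$ over the cells equals $2$ when $\ell(x)\ne\ell(y)$, and $0$ otherwise. By Fatou's lemma,

$$\sqrt{2/\pi}\ \mathbb E\sum_A\operatorname{Per}(A;Q_L)\le2L^d\,\mathbb EF(G).$$

Divide by $L^d$ and apply Fatou's lemma again as $L\to\infty$. □

### 2.2 Clocks and Fisher Information

Let $Z_1,\dots,Z_q$ be independent exponential variables of rate $1$, and let $v$ be a positive probability vector. The index minimizing $Z_i/v_i$ has distribution $v$. The minimum is exponential of rate $1$ and is independent of that index.

For a probability density $f=g^2$ with $0\le g\in H^1(\mathbb R^d)$, the Fisher information and the entropy are

$$I(f)=\int f\,|\nabla\ln f|^2=4\int|\nabla g|^2,\qquad\operatorname{Ent}(f)=-\int f\ln f.$$

Stam's inequality [27], in its $d$-dimensional form, states that if the entropy is finite then

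$$I(f)\ge2\pi e\,d\;e^{-2\operatorname{Ent}(f)/d}.\tag{1}$$

For a convex body $K$, the eigenvalue $\lambda(K)$ is the minimum of $\int|\nabla g|^2$ over $g\in H^1(\mathbb R^d)$ that vanish outside $K$ and satisfy $\int g^2=1$. The nonnegative minimizer, called the *ground state*, is continuous. If $K$ is a ball of diameter $1$, the ground state is radial and $\lambda(K)=(1+o(1))d^2$, by the standard asymptotics of the first zero of a Bessel function.

### 2.3 Two Known Theorems

**The Gaussian multi-bubble theorem** (Milman and Neeman [20]). Let $2\le q\le n+1$. Among partitions of $\mathbb R^n$ into $q$ Borel sets with prescribed positive Gaussian measures, the sum of the Gaussian perimeters is minimized by the Voronoi cells of $q$ equidistant points.

**Siegel's mean value theorem** [26]. For $d\ge2$, let $\Lambda\subset\mathbb R^d$ be a Haar-random lattice of covolume $1$. Every nonnegative Borel function $h$ satisfies $\mathbb E\sum_{z\in\Lambda\setminus\{0\}}h(z)=\int h$.

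## 3. ALGORITHM I - EXPONENTIAL CLOCKS IN SPACE

The input is a probability density $\rho=g^2$, where $0\le g\in H^1(\mathbb R^d)$ is continuous, and an integer $N$ with $\{\rho>0\}\subseteq Q_N$. Clocks are placed at random centers and repeated with period $N$. A point $x$ runs the clock centered at $c$ at rate $\rho(x-c)$.

> **Algorithm 1: Clock-Foam$(\rho,N)$**
>
> 1. Let $Z_1<Z_2<\cdots$ be the arrival times of a Poisson process of rate $N^d$.
> 2. Choose $c_1,c_2,\dots$ independently and uniformly in $[-N/2,N/2)^d$.
> 3. For each $x$, let $\ell(x)$ be the pair $(j,z)\in\mathbb N\times\mathbb Z^d$ minimizing $Z_j/\rho(x-c_j-Nz)$. Break ties by the smaller $j$.

For a given $x$ and $j$, at most one $z$ gives a finite ratio. Almost surely the centers are dense in their cube and $Z_j\to\infty$. Since $\rho$ is bounded and continuous, the minimum is then finite and attained for every $x$. Each cell lies in a translate of $\{\rho>0\}$.

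### 3.1 Geometric Interpretation

The map $x\mapsto\rho(x-\cdot)$ sends $\mathbb R^d$ into a simplex with one vertex for each possible center. Algorithm 1 pulls back a periodic version of the clock partition of that simplex.

The wall between centers $c$ and $c'$ is a level set of $\ln\rho(x-c)-\ln\rho(x-c')$. Its normal is therefore the difference of two gradients of $\ln\rho$. In threshold rounding, each wall is a level set of a single translate of $\rho$.

### 3.2 Analysis

**LEMMA 2.** *Fix $x,y$, and let $a(c)=\rho(x-c)$ and $b(c)=\rho(y-c)$. Then*

$$\Pr[\ell(x)\ne\ell(y)]\le\frac12\iint|a(c)b(c')-a(c')b(c)|\,dc\,dc'.$$

PROOF. The pairs $(c_j,Z_j)$ form a Poisson process of unit intensity. Consider a copy of a clock, with center $c\in\mathbb R^d$ and time $Z$, such that $a(c)b(c)>0$. The other copies of this clock have rate zero at both $x$ and $y$. The expected number of other clocks having a copy that beats or ties it at $x$ or at $y$ is at most $Z\,D(c)$, where

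$$D(c)=\int_{\mathbb R^d}\max\Big\{\frac{a(c')}{a(c)},\frac{b(c')}{b(c)}\Big\}\,dc'.$$

So it wins at both points with probability at least $e^{-ZD(c)}$. Integrating over $c$ and $Z$ (the Mecke formula) gives

$$\Pr[\ell(x)=\ell(y)]\ge\int_{ab>0}\frac{dc}{D(c)}.$$

Let $\Gamma(c)=\int|a(c)b(c')-a(c')b(c)|\,dc'$. The identity $2\max\{s,s'\}=s+s'+|s-s'|$ gives $D=(a+b+\Gamma)/(2ab)$. Since $a$ and $b$ integrate to one, we also have $\Gamma\ge|a-b|$. Integrating over $\{a+b>0\}$,

$$\Pr[\ell(x)\ne\ell(y)]\le\int\Big(\frac{a+b}2-\frac{2ab}{a+b+\Gamma}\Big)=\int\frac{(a-b)^2+(a+b)\Gamma}{2(a+b+\Gamma)}\le\frac12\int\Gamma.\qquad\square$$

**Remark 1.** On a finite simplex the same computation gives the bound $\sum_{i<j}|u_iv_j-u_jv_i|$ for arbitrary points $u,v$. For $v=u+\varepsilon(e_1-e_2)$ this equals $\varepsilon(2-u_1-u_2)$, which is Lemma 1 of [7].

Let $\sigma,\sigma'$ be independent copies of $\nabla\ln\rho(X)$, where $X$ has density $\rho$. Then $\mathbb E\sigma=0$ and $\mathbb E|\sigma|^2=I(\rho)$.

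**LEMMA 3.** *For all $x,v\in\mathbb R^d$, Algorithm 1 satisfies*

$$\Pr[\ell(x)\ne\ell(x+v)]\le\tfrac12\,\mathbb E|\langle\sigma-\sigma',v\rangle|.$$

*Consequently, $\mathbb ES\le\mathbb E|\sigma-\sigma'|\le\sqrt{2I(\rho)}$.*

PROOF. The gradient $\nabla\rho=2g\nabla g$ is integrable and vanishes where $\rho$ does. Thus $\rho(\cdot+v/n)=\rho+\frac1n\langle\nabla\rho,v\rangle+e_n$, where $\|e_n\|_{L^1}=o(1/n)$ as $n\to\infty$. Substituting in Lemma 2, for every point $x'$,

$$\Pr[\ell(x')\ne\ell(x'+v/n)]\le\frac1{2n}\mathbb E|\langle\sigma-\sigma',v\rangle|+\|e_n\|_{L^1}.$$

Divide the segment from $x$ to $x+v$ into $n$ equal parts, take a union bound, and let $n\to\infty$. This proves the first claim.

The second follows from Lemma 1, because $\mathbb E|\langle\xi,G\rangle|=\sqrt{2/\pi}\,|\xi|$ for fixed $\xi$, and $\mathbb E|\sigma-\sigma'|^2=2I(\rho)$. □

## 4. ALGORITHM II - A RANDOM LATTICE

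The cells of Algorithm 1 have unequal volumes. To obtain congruent cells we place the centers on a lattice.

> **Algorithm 2: Lattice-Foam$(d)$**
>
> 1. Choose a Haar-random lattice $\Lambda\subset\mathbb R^d$ of covolume $1$.
> 2. Assign each point to its nearest point of $\Lambda$.

The cells are translates of the Voronoi cell $V$, a convex polytope of volume $1$. Let $r=\omega_d^{-1/d}\ge1/2$ be the radius of the ball of volume $1$. That ball has area $d/r$.

### 4.1 Geometric Interpretation

A typical point on a wall is at distance about $r$ from two lattice points, and it sees them in nearly orthogonal directions. The two lattice points are then about $\sqrt2\,r$ apart. So the hyperplane of the wall passes at distance about $r/\sqrt2$ from each of them, whereas the tangent hyperplanes of the ball pass at distance $r$ from its center.

### 4.2 Analysis

**LEMMA 4.** *For every fixed $0<\alpha<\sqrt2$, with probability $1-o(1)$ we have $\operatorname{Per}(V)\le 2d/(\alpha r)+o(1)$.*

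PROOF. Since $\alpha^2(1-\alpha^2/4)<1$, we can fix $\eta>0$ such that

$$\theta:=\alpha^2\big((1+2\eta)^2-\alpha^2/4\big)<1.$$

Put $s=(1+2\eta)r$. The facet of $V$ belonging to a vector $z\in\Lambda$ lies in a hyperplane at distance $|z|/2$ from the origin. The cone from the origin over a piece of this facet has volume $|z|/(2d)$ times the area of the piece. We cover $\partial V$ by three sets.

*Facets with $|z|>\alpha r$.* Their cones have total volume at most $1$, so their total area is at most $2d/(\alpha r)$.

*Points of norm at most $s$ on facets with $|z|\le\alpha r$.* Each such facet contributes at most $\omega_{d-1}(s^2-|z|^2/4)^{(d-1)/2}$. By Siegel's theorem and polar coordinates, the expected total is at most

$$d\,\omega_{d-1}r^{d-1}\int_0^\alpha\Big[\tau^2\big((1+2\eta)^2-\tau^2/4\big)\Big]^{(d-1)/2}d\tau\le2\alpha d^2\,\theta^{(d-1)/2}=o(1).$$

Here we used that the bracket increases on $[0,\alpha]$, and that $\omega_{d-1}r^{d-1}\le d/r\le2d$.

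*Points of norm greater than $s$.* Let $B$ be the ball of radius $(1+\eta)r$ about the origin, of volume $m=(1+\eta)^d$. Choose $x$ uniformly in $V$ and count the lattice points in $x+B$. Given $\Lambda$, the count has mean $m$ and second moment $\sum_{z\in\Lambda}\operatorname{vol}(B\cap(B+z))$. By Siegel's theorem this sum has expectation $m+m^2$. The count vanishes exactly when $x\notin B$, so Chebyshev's inequality gives

$$\mathbb E\operatorname{vol}(V\setminus B)\le1/m.$$

Let $C$ be the cone over the boundary points of norm greater than $s$. Then $C\cap B\subseteq\frac{1+\eta}{1+2\eta}\,C$, so $\operatorname{vol}(C)\le2\operatorname{vol}(V\setminus B)$ for large $d$. By Siegel's theorem again, with probability at least $1-2^{-d}$ all nonzero lattice vectors are longer than $r/2$. In that case the third set has area at most

$$(4d/r)\operatorname{vol}(C)\le16d\operatorname{vol}(V\setminus B).$$

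The right side has expectation at most $16d/m=o(1)$. Markov's inequality, applied to the bounds for the second and third sets, completes the proof. □

## 5. A MATCHING LOWER BOUND

### 5.1 Partitions of Gaussian Space

Let $T$ be exponential of rate $1$, and define

$$\psi(v)=\mathbb E\,\Phi^{-1}(e^{-vT}),\qquad0<v\le1.$$

This function is decreasing and $\psi(1)=0$. For every $T>0$, the ratio $\Phi^{-1}(e^{-vT})/\sqrt{2\ln(1/v)}$ tends to $1$ as $v\to0$. Its numerator is at least the standard normal variable $\Phi^{-1}(e^{-T})$. So Fatou's lemma gives

$$\liminf_{v\to0}\frac{\psi(v)}{\sqrt{2\ln(1/v)}}\ge1.\tag{2}$$

**LEMMA 5.** *Let $\{\Omega_i\}$ be a finite or countable partition of $\mathbb R^d$, up to a null set, with $v_i=\gamma(\Omega_i)>0$. Then*

$$\sum_i\operatorname{Per}_\gamma(\Omega_i)\ge\sqrt2\sum_iv_i\,\psi(v_i).$$

PROOF. Suppose first that there are $q\ge2$ cells. Adding coordinates on which the cells do not depend changes neither their Gaussian measures nor their Gaussian perimeters. The multi-bubble theorem therefore applies for every $q$. It lets us replace the partition by one of the form

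$$\Omega_i^*=\{x\in\mathbb R^q:\ x_i+\theta_i\ge x_j+\theta_j\text{ for all }j\},\qquad\gamma(\Omega_i^*)=v_i,$$

for suitable real numbers $\theta_i$.

On every facet of $\Omega_i^*$, the $i$th coordinate of the outer unit normal is $-1/\sqrt2$. The divergence theorem for the field $\varphi_1e_i$ gives $\operatorname{Per}_\gamma(\Omega_i^*)=\sqrt2\int_{\Omega_i^*}x_i\,d\gamma$. Let $G$ be standard Gaussian in $\mathbb R^q$, and let $W^*$ be the index of the cell containing it. Then

$$\sum_i\operatorname{Per}_\gamma(\Omega_i^*)=\sqrt2\,\mathbb E\,G_{W^*}.$$

We compare $W^*$ with the winner of a clock race. The variables $Z_i=-\ln\Phi(G_i)$ are independent exponentials of rate $1$. Let $W$ minimize $Z_i/v_i$, and let $T$ be the minimum. Always $G_{W^*}+\theta_{W^*}\ge G_W+\theta_W$. Both $W$ and $W^*$ have distribution $v$, so the $\theta$ terms cancel in expectation. Finally, $G_W=\Phi^{-1}(e^{-v_WT})$ and $T$ is independent of $W$. Hence

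$$\mathbb E\,G_{W^*}\ge\mathbb E\,G_W=\sum_iv_i\,\psi(v_i).$$

For a countable partition, merge all cells from the $q$th onward. This does not increase the total perimeter. Apply the finite case and let $q\to\infty$, using $\psi\ge0$. □

### 5.2 From Gaussian Space to Euclidean Space

For the rest of Section 5, fix $\varepsilon\in(0,1/2)$. By (2), we can choose a constant $H>0$, depending only on $\varepsilon$, such that

$$(1-e^{-\varepsilon^2H})\,\psi\big(e^{-(1-\varepsilon)H}\big)\ge(1-\varepsilon)\sqrt{2H}.\tag{3}$$

For a bounded measurable set $A$ of positive volume and $t>0$, define

$$u_t=\varphi_t*1_A,\qquad f_t=\frac{u_t^{1+\varepsilon}}{\int u_t^{1+\varepsilon}},\qquad R(t)=\frac1\varepsilon\ln\frac{\operatorname{vol}(A)}{\int u_t^{1+\varepsilon}}.$$

Here $u_t(y)\in(0,1)$ is the measure of $A$ in the Gaussian window of variance $t$ centered at $y$. Since $\int u_t=\operatorname{vol}(A)$,

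$$\int f_t\,u_t^{-\varepsilon}=e^{\varepsilon R(t)}.\tag{4}$$

As $t\to0$ we have $u_t\to1_A$ in $L^{1+\varepsilon}$, so $R(0+)=0$.

Because $A$ is bounded, $u_t$ has Gaussian decay, and $|\nabla u_t|/u_t$ and $|\Delta u_t|/u_t$ grow at most polynomially, locally uniformly in $t>0$. We may therefore differentiate under the integral and integrate by parts. From $\partial_tu_t=\frac12\Delta u_t$ we get

$$\frac d{dt}\int u_t^{1+\varepsilon}=-\frac{\varepsilon(1+\varepsilon)}2\int u_t^{\varepsilon-1}|\nabla u_t|^2.$$

Since $\nabla\ln f_t=(1+\varepsilon)\nabla u_t/u_t$, this says that

$$R'(t)=\frac{I(f_t)}{2(1+\varepsilon)}.\tag{5}$$

For $J>0$, call $A$ *$J$-narrow* if $I(f_t)\ge J$ whenever $0<t\le2(1+\varepsilon)H/J$ and $R(t)\le H$.

**LEMMA 6.** *Suppose that every bounded positive-volume subset of every cell of a foam $\mathcal A$ is $J$-narrow. Then $S(\mathcal A)\ge(1-2\varepsilon)\sqrt{2J}$.*

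PROOF. Set $t=2(1+\varepsilon)H/J$, and first consider a single $J$-narrow set $A$. We claim that $R(t)\ge H$. Otherwise $R<H$ on all of $(0,t]$, since $R$ is increasing. Then (5) gives $R(t)\ge Jt/(2(1+\varepsilon))=H$, a contradiction.

Let $Y$ have density $u_t/\operatorname{vol}(A)$. Then $\mathbb E\,u_t(Y)^\varepsilon=e^{-\varepsilon R(t)}\le e^{-\varepsilon H}$, and by Markov's inequality

$$\Pr\big[u_t(Y)>e^{-(1-\varepsilon)H}\big]\le e^{-\varepsilon^2H}.$$

Since $\psi$ is nonnegative and decreasing, (3) yields

$$\int u_t\,\psi(u_t)\ge(1-\varepsilon)\sqrt{2H}\,\operatorname{vol}(A).\tag{6}$$

Now fix $L$ and let $P_L=\sum_{A\in\mathcal A}\operatorname{Per}(A;Q_L)$, which we may assume is finite. Let $A_1,A_2,\dots$ be the intersections of the cells with $Q_L$ that have positive volume, and let $A_0=\mathbb R^d\setminus Q_L$. The perimeter of $A\cap Q_L$ is $\operatorname{Per}(A;Q_L)$ plus the integral over $\partial Q_L$ of the inner trace of $1_A$ [2]. The traces of disjoint sets sum to at most $1$. Therefore

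$$\sum_{i\ge0}\operatorname{Per}(A_i)\le P_L+2\operatorname{Per}(Q_L)=P_L+4dL^{d-1}.\tag{7}$$

For each $y\in\mathbb R^d$, apply Lemma 5 to the sets $(A_i-y)/\sqrt t$. The $i$th set has Gaussian measure $u^{(i)}(y)=(\varphi_t*1_{A_i})(y)$ and Gaussian perimeter $\sqrt t\int\varphi_t(x-y)\,d|D1_{A_i}|(x)$. Integrate the resulting inequality over $y$, discard the term $i=0$ on the right, and use (6):

$$\sqrt t\sum_{i\ge0}\operatorname{Per}(A_i)\ge\sqrt2\sum_{i\ge1}\int u^{(i)}\psi(u^{(i)})\ge2(1-\varepsilon)\sqrt H\,L^d.$$

Combining this with (7) and letting $L\to\infty$,

$$S(\mathcal A)\ge2(1-\varepsilon)\sqrt{H/t}=\frac{1-\varepsilon}{\sqrt{1+\varepsilon}}\sqrt{2J}\ge(1-2\varepsilon)\sqrt{2J}.\qquad\square$$

### 5.3 Three Kinds of Narrow Sets

In the next three lemmas, $A$ is bounded and has positive volume. Each hypothesis on $A$ is inherited by its subsets. In the proofs we fix $t$ with $R(t)\le H$, omit it from the notation, and put $g=\sqrt f$. The norm $\|\cdot\|$ without a subscript is the $L^2$ norm.

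**LEMMA 7.** *If $\operatorname{vol}(A)\le1$, then $A$ is $J$-narrow for $J=2\pi e\,d\,e^{-2H/d}$.*

PROOF. By Jensen's inequality and (4), $\int f\ln(1/u)\le R$. Hence

$$\operatorname{Ent}(f)=\ln\int u^{1+\varepsilon}+(1+\varepsilon)\int f\ln\frac1u\le\ln\operatorname{vol}(A)-\varepsilon R+(1+\varepsilon)R\le H.$$

Apply (1). □

**LEMMA 8.** *Let $d$ be sufficiently large in terms of $\varepsilon$. If the integer translates of $A$ are disjoint up to null sets, then $A$ is $J$-narrow for $J=(1-\varepsilon)4\pi^2d$.*

PROOF. We start with an inequality on the line. Let $0\le h\in H^1(\mathbb R)$, let $E\subset\mathbb R$ have measure at most $1$, and let $\eta^2=\int_{\mathbb R\setminus E}h^2$. We claim that for every $a\in(0,1]$,

$$\|h\|\le\frac{1+a}\pi\,\|h'\|+\sqrt{2/a}\;\eta.\tag{8}$$

Put $\theta=\eta/\sqrt a$. By Chebyshev's inequality, the open set $\{h>\theta\}$ has measure at most $1+a$. Wirtinger's inequality on each of its component intervals gives $\|(h-\theta)_+\|\le\frac{1+a}\pi\|h'\|$. Also $\|\min\{h,\theta\}\|^2\le\theta^2+\eta^2\le2\eta^2/a$. The two functions add up to $h$, which proves (8).

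For $i=1,\dots,d$, define

$$E_i=\{y:\ u(y)>u(y+ne_i)\text{ for every integer }n\ne0\}.$$

No two points of $E_i$ differ by a nonzero integer multiple of $e_i$. So every line parallel to $e_i$ meets $E_i$ in a set of measure at most $1$.

Let $k(y)$ be the number of indices $i$ with $y\notin E_i$. Each such index supplies a different point of $y+\mathbb Z^d$ at which $u$ is at least $u(y)$. The translates of $A$ are disjoint, so $\sum_{z\in\mathbb Z^d}u(y+z)\le1$. It follows that

$$k(y)\le\min\{d,1/u(y)\}\le d^{1-\varepsilon}u(y)^{-\varepsilon}.$$

By (4),

$$\sum_{i=1}^d\int_{\mathbb R^d\setminus E_i}f=\int kf\le d^{1-\varepsilon}e^{\varepsilon H}.$$

Apply (8) to the restriction of $g$ to each line parallel to $e_i$, with $E$ given by $E_i$. Take the $L^2$ norm over all these lines and all $i$. Minkowski's inequality gives

$$\sqrt d\le\frac{1+a}\pi\,\|\nabla g\|+\Big(\frac2a\,d^{1-\varepsilon}e^{\varepsilon H}\Big)^{1/2}.$$

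Choose $a=d^{-\varepsilon/2}$. Since $H$ does not depend on $d$, the last term is $o(\sqrt d)$. Thus $I(f)=4\|\nabla g\|^2\ge(1-o(1))4\pi^2d$, uniformly in $A$ and $t$. □

**LEMMA 9.** *Let $\kappa>0$ be sufficiently small in terms of $\varepsilon$, and let $K$ be an origin-symmetric convex body with $\mathbb E\|G\|_K\le\kappa\sqrt{\lambda(K)}$. If $A$ lies in a translate of $K$, then $A$ is $J$-narrow for $J=4(1-\varepsilon)\lambda(K)$.*

PROOF. Write $\lambda=\lambda(K)$ and $a=\sqrt\kappa$, and assume $A\subseteq K$. The times in the definition of narrowness satisfy $t\le4H/\lambda$.

Since $u\le1$ and $R\le H$, we have $f\le e^{\varepsilon H}u/\operatorname{vol}(A)$. The function $u/\operatorname{vol}(A)$ is the density of $X+\sqrt t\,G$, with $X$ uniform in $A$. By Markov's inequality,

$$\int_{\|y\|_K>1+a}f\le e^{\varepsilon H}\Pr\big[\sqrt t\,\|G\|_K>a\big]\le2e^{\varepsilon H}\sqrt H\,a.$$

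Every $\xi$ in the polar body of $K$ satisfies $\sqrt{2/\pi}\,|\xi|=\mathbb E|\langle\xi,G\rangle|\le\mathbb E\|G\|_K$. So $\|\cdot\|_K$ has Lipschitz constant at most $2\kappa\sqrt\lambda$. The cutoff

$$\chi(y)=\min\big\{1,\ (1+2a-\|y\|_K)_+/a\big\}$$

therefore has $|\nabla\chi|\le2a\sqrt\lambda$. It equals $1$ on $(1+a)K$ and vanishes outside $(1+2a)K$. By the definition of $\lambda$ and scaling,

$$\frac{\sqrt\lambda}{1+2a}\big(1-2e^{\varepsilon H}\sqrt H\,a\big)^{1/2}\le\|\nabla(\chi g)\|\le\|\nabla g\|+2a\sqrt\lambda.$$

For small $\kappa$, this gives $I(f)=4\|\nabla g\|^2\ge4(1-\varepsilon)\lambda$. □

## 6. OPTIMAL FOAMS AND ROUNDINGS

We now combine the constructions of Sections 3 and 4 with the bounds of Section 5.

### 6.1 Cells of Bounded Volume, Diameter or Shape

**Proof of Theorem 1.** By Lemmas 6 and 7, every foam with cells of volume at most $1$ satisfies

$$S\ge(1-2\varepsilon)\,e^{-H/d}\,2\sqrt{\pi e\,d}.$$

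Let $d\to\infty$ and then $\varepsilon\to0$. For the upper bound, take $\alpha$ arbitrarily close to $\sqrt2$ in Lemma 4, and use $d/r=(1+o(1))\sqrt{2\pi e\,d}$. □

**Proof of Theorem 4.** Lemmas 6 and 9 give $S\ge(1-2\varepsilon)\sqrt{8(1-\varepsilon)\lambda(K)}$, which is the lower bound when $\varepsilon$ is small in terms of $\delta$.

For the upper bound, run Algorithm 1 with $\rho$ the square of the ground state of $K$ and with $N$ large. Every cell lies in a translate of $K$, and $I(\rho)=4\lambda(K)$. By Lemma 3, some outcome has $S\le\sqrt{8\lambda(K)}$. □

**Remark 2.** Applying (1) to the square of the ground state gives $\lambda(K)\ge\frac{\pi e}2\,d\operatorname{vol}(K)^{-2/d}$. The unit ball of $\ell_p^d$ has $\operatorname{vol}(K)^{1/d}=\Theta(d^{-1/p})$ and $\mathbb E\|G\|_K=O(d^{1/p}\sqrt{\log d})$. So $\mathbb E\|G\|_K/\sqrt{\lambda(K)}=O(\sqrt{(\log d)/d})$, uniformly in $1\le p\le\infty$.

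**Proof of Theorem 3(b).** By the isodiametric inequality, a cell of diameter at most $1$ has volume at most $2^{-d}\omega_d$. After rescaling, Theorem 1 shows that every foam with such cells has

$$S\ge(1-o(1))\,2\sqrt{\pi e\,d}\cdot2\omega_d^{-1/d}=(2\sqrt2-o(1))\,d.$$

Lemma 1 gives $\mathbb ES\le\beta\sqrt{2\pi d}$, so $\beta\ge(2/\sqrt\pi-o(1))\sqrt d$.

Conversely, run Algorithm 1 with the square of the ground state of the ball $K$ of diameter $1$. The law of $\sigma-\sigma'$ is rotation invariant. The bound of Lemma 3 therefore has the form $\beta|v|$, where

$$\beta\,\mathbb E|G|=\tfrac12\sqrt{2/\pi}\ \mathbb E|\sigma-\sigma'|\le2\sqrt{\lambda(K)/\pi}.$$

Since $\lambda(K)=(1+o(1))d^2$ and $\mathbb E|G|=(1+o(1))\sqrt d$, the claim follows. □

### 6.2 Spherical Cubes

**Proof of Theorems 2 and 3(a).** The integer translates of a tile $A$ form a foam with $S=\operatorname{Per}(A)$. By Lemmas 6 and 8, with $\varepsilon$ arbitrarily small, every tile satisfies

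$$\operatorname{Per}(A)\ge(1-o(1))\sqrt{8\pi^2d}=(2\sqrt2\,\pi-o(1))\sqrt d.$$

Each outcome of a periodic rounding is such a tiling. Lemma 1 then gives $\beta\sqrt{2\pi d}\ge(2\sqrt2\,\pi-o(1))\sqrt d$, that is, $\beta\ge2\sqrt\pi-o(1)$.

For the upper bounds, run Algorithm 1 with $N=1$ and

$$\rho(x)=\prod_{i=1}^d2\cos^2(\pi x_i)\quad\text{on }Q_1,$$

extended by zero. If $x$ receives the label $(j,z)$, round it to $z$. This is a periodic rounding. Since $\|x-c_j-z\|_\infty<1/2$ and $\|c_j\|_\infty\le1/2$, we have $\|x-z\|_\infty<1$.

The coordinates of $\sigma$ are independent and equal to $-2\pi\tan(\pi X_i)$. The variable $\tan(\pi X_i)$ has variance $1$ and density

$$\frac2{\pi(1+w^2)^2}=\frac2\pi\int_0^\infty s\,e^{-s}e^{-sw^2}\,ds.$$

It is therefore a centered Gaussian with a random variance. Conditioned on all these variances, $\langle\sigma-\sigma',v\rangle$ is a centered Gaussian, and the mean of its conditional variance is $8\pi^2|v|^2$. By Lemma 3 and Jensen's inequality, the points $x$ and $x+v$ are rounded differently with probability at most

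$$\tfrac12\sqrt{2/\pi}\,\sqrt{8\pi^2}\,|v|=2\sqrt\pi\,|v|.$$

The points rounded to $0$ form a tile contained in $(-1,1)^d$. By Lemma 1, its expected area is at most $2\sqrt\pi\cdot\sqrt{2\pi d}=2\sqrt2\,\pi\sqrt d$. Some outcome meets this bound. □

### 6.3 Comparing Clocks and Thresholds

For two densities $a,b$, threshold rounding returns different centers with probability $\|a-b\|_{L^1}/(1+\frac12\|a-b\|_{L^1})$. For translates of $\rho$, its separation rate in direction $v$ is thus $\mathbb E|\langle\sigma,v\rangle|$. The rate for clocks is at most $\frac12\mathbb E|\langle\sigma-\sigma',v\rangle|$.

The edges analyzed in [7] change just two coordinates of the simplex, and on these edges the two methods have the same guarantee. A translation in $\mathbb R^d$ changes the weights of all nearby centers at once. For the density of Section 6.2 and $v=(1,\dots,1)/\sqrt d$, the central limit theorem shows that the two expressions tend to $2\sqrt{2\pi}$ and $2\sqrt\pi$. So clocks gain a factor $\sqrt2$, and Theorem 3(a) shows that no periodic rounding has an asymptotically better constant.

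## 7. OPEN PROBLEMS

Our theorems identify only the leading term as $d\to\infty$, and they do not settle any fixed dimension. It would be interesting to find the second-order term, and to know whether lattice foams remain optimal at that order.

The clock partition of a simplex has convex cells, but convexity is lost in the pullback of Algorithm 1. Theorem 1 shows that convexity costs nothing asymptotically when the lattice may be chosen. We do not know its cost for $\mathbb Z^d$, the question studied in [24].

Finally, Lemma 5 depends on the Euclidean notion of area. An analogue for direction-dependent areas could lead to sharp constants for random partitions of other normed spaces, and for the repeated odd cycle game of [12, 25].
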